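# How much efficiency can independent covariates supply? Asymptotically sharp limits for rare outcomes with an additive index

Claude

*Autonomous unpublished manuscript*

**Abstract:** When covariates are known to be mutually independent, the prevalence $\theta$ of a binary outcome can be estimated more precisely than by the sample proportion, without trusting a model for the outcome. We bound this improvement when the true risk is a monotone function of an additive index, as in logistic, probit and generalized additive models. For any number of covariates with any distributions, the semiparametric variance bound is at least $\theta^2\{\log(1/\theta)-\log\log(1/\theta)-O(1)\}$ as $\theta\to0$. For each $\theta\le1/2$, linear logistic models come arbitrarily close to $\theta^2[\log\{1/(2\theta)\}+1/2]$. The largest relative efficiency is therefore asymptotic to $1/\{\theta\log(1/\theta)\}$. At $\theta=1/2$ it lies between 2 and 4, and it equals 2 if the index terms and a continuous latent error are symmetric and unimodal about zero. We also find the optimal leading constant for categorical covariates with cell probabilities bounded below. For halfspaces of the Boolean cube this constant is $1/\log2$, which sharpens a theorem of Keller and Klein.

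**MSC2020 subject classifications:** Primary 62G20; secondary 60E15.

**Keywords and phrases:** Efficiency bound, Feige's inequality, Hájek projection, halfspace, relative efficiency.

## 1. Introduction

How much is it worth to know that the predictors of an outcome are independent? Suppose that a patient qualifies for a treatment ($Y=1$) by meeting each of $p$ independent criteria, all with probability $\theta^{1/p}$. The proportion of qualifying patients in a sample estimates $\theta=E(Y)$ with asymptotic variance $\theta(1-\theta)$. Multiplying the $p$ separate proportions instead gives asymptotic variance $\theta^2p(\theta^{-1/p}-1)$, which decreases to $\theta^2\log(1/\theta)$ as $p$ grows. At $\theta=0.01$, this is about a twentyfold improvement.

Mao (2024) developed a general method for obtaining such gains from a model for the covariates. Its estimators remain valid under a wrong working regression and are efficient under a correct one. For independent covariates, Proposition 3 of that paper identifies the gain with the variance of the non-additive part of $E(Y\mid X)$. The formula leaves open how large that part can be. Even a regression with only main effects is non-additive on the probability scale, and its link can generate interactions of every order.

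We show that, for rare outcomes whose risk is monotone in an additive index, the opening example is optimal to leading order. No choice of dimension, covariate distributions, index terms or link reduces the constant in front of $\theta^2\log(1/\theta)$. We also give explicit bounds at every prevalence, and an example that improves on the opening one in the second-order term.

The closest results concern halfspaces of the uniformly weighted cube $\{-1,1\}^p$, where the variance bound is the degree-one Fourier weight. Gotsman and Linial (1994) showed that this weight is at least $1/8$ when $\theta=1/2$, and De, Diakonikolas and Servedio (2016) raised the constant slightly. Matulef et al. (2010) treated biased halfspaces with small coefficients. Keller and Klein (2019, Theorem 1.1) proved the lower bound $c\,\theta^2\log(1/\theta)$ for all halfspaces of the cube with $\theta\le1/2$, with an unspecified constant $c$. For general product measures, Blais, O'Donnell and Wimmer (2010) established noise stability, which controls the high-order components without isolating the first.

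Covariates may be skewed, heavy-tailed or rarely nonzero, so we take a different route from the local Chernoff inequalities of Keller and Klein. We first trim the covariate distributions without increasing the relative variance. We then apply Feige's inequality to the product of their marginal distributions among the cases. This extends the Keller–Klein lower bound to all product measures, and gives the optimal leading constant both in general and on the cube.

## 2. General theory

### 2.1. Set-up

We observe a random sample of $(Y,X)$, where $Y$ is binary and $X=(X_1,\ldots,X_p)$. The statistical model assumes only that the $X_j$ are mutually independent. Write $\mu(X)=E(Y\mid X)$, $\theta=E(Y)\in(0,1)$, and
$$v=\theta(1-\theta),\qquad s=1-2\theta,\qquad \lambda=\log(1/\theta).$$
By Theorem 1 and Proposition 3 of Mao (2024), the efficiency bound for $\theta$ is
$$V=E[\mu(X)\{1-\mu(X)\}]+\sum_{j=1}^p\operatorname{var}\{E(Y\mid X_j)\}.\tag{1}$$
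It bounds from below the asymptotic variance of every regular estimator, and the local asymptotic maximum risk of every estimator (van der Vaart, 1998, §25.3). The best efficiency relative to the sample proportion is thus $v/V$.

We evaluate $V$ at laws for which
$$\mu(X)=G\{g_1(X_1)+\cdots+g_p(X_p)\},\tag{2}$$
where the $g_j$ are measurable real functions and $G:\mathbb R\to[0,1]$ is nondecreasing. No moments or smoothness are required. Equation (2) describes the true law, while estimators must remain valid without it. The quantity of interest is
$$\mathcal R(\theta)=\sup v/V,$$
with the supremum over all $p$ and all such laws of prevalence $\theta$. Replacing $Y$ by $1-Y$ shows that $\mathcal R(\theta)=\mathcal R(1-\theta)$.

It is convenient to treat the link as one more variable. A *finite system* consists of independent, finitely supported real variables $\xi_0,\ldots,\xi_p$, with $S=\sum_j\xi_j$ and $Y=I(S>0)$. For real $x$, put
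$$h_j(x)=\Pr\Big(x+\sum_{i\ne j}\xi_i>0\Big),\qquad W=\sum_{j=0}^p\operatorname{var}\{h_j(\xi_j)\}.$$
Each $h_j$ is nondecreasing, and $W$ is the variance of the Hájek projection of $Y$.

Let $\mathbb P_j$ be the law of $\xi_j$ and $\mathbb Q_j$ its law given $Y=1$. Then $\ell_j=h_j/\theta$ is the density of $\mathbb Q_j$ with respect to $\mathbb P_j$. Define $\chi\ge0$ by
$$\chi^2=W/\theta^2=\sum_{j=0}^p\mathbb P_j(\ell_j-1)^2.$$
The next lemma is proved in Section 5.1.

**Lemma 1 (Reduction).** *Under (2), the pair $(\theta,V)$ is a limit of pairs arising from models in which each $g_j$ takes finitely many values. For each such model there is a finite system with $\xi_j=g_j(X_j)$ for $j\ge1$, the same $\theta$, and $W\le V$.*

Both of our general bounds use the effect of deleting probability mass from one variable.

**Lemma 2 (Deletion).** *In a finite system, let $b$ be an atom of $\xi_k$ with mass at least $\varepsilon\in(0,1)$. Remove mass $\varepsilon$ from $b$ and renormalize. The new values $\theta_\varepsilon$ and $W_\varepsilon$ satisfy*
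$$(1-\varepsilon)\theta_\varepsilon=\theta-\varepsilon h_k(b),\qquad(1-\varepsilon)^2W_\varepsilon\le W-\varepsilon\{h_k(b)-\theta\}^2.\tag{3}$$

*Proof.* The equality is immediate. For the inequality, use
$$\operatorname{var}\{h_j(\xi_j)\}=\sum_{x<y}\mathbb P_j\{x\}\mathbb P_j\{y\}\{h_j(y)-h_j(x)\}^2.$$
The function $h_k$ is unchanged. Before renormalization, the deletion therefore lowers the sum for $j=k$ by
$$\varepsilon E\{h_k(b)-h_k(\xi_k)\}^2\ge\varepsilon\{h_k(b)-\theta\}^2.$$
For $j\ne k$, the new function $h_{j,\varepsilon}$ satisfies
$$h_j(x)=(1-\varepsilon)h_{j,\varepsilon}(x)+\varepsilon\Pr\Big(x+b+\sum_{i\ne j,k}\xi_i>0\Big).$$
Both terms are nondecreasing in $x$. Hence the increments of $(1-\varepsilon)h_{j,\varepsilon}$, and so its variance, are at most those of $h_j$. Sum over $j$. □

### 2.2. Rare outcomes

An unlikely value of one variable can have a very large likelihood ratio $\ell_j$. Such values can be discarded at no cost.

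**Lemma 3 (Trimming).** *Given a finite system with $\theta>0$ and a set $J$ of indices, one can change the laws of $\xi_j$, $j\in J$, so that $\theta$ stays positive, neither $\theta$ nor $\chi$ increases, and the new system satisfies*
$$\ell_j(\xi_j)\le2\chi^2+2\quad\text{almost surely, for all }j\in J.$$

*Proof.* Consider the finitely many systems obtained by conditioning each $\xi_j$, $j\in J$, on an event $\{\xi_j\le u_j\}$. They include the original system, and none has larger prevalence. Among those with positive prevalence, choose one that minimizes $\chi$. All notation now refers to this system.

Fix $k\in J$. Let $b$ be the largest atom of $\xi_k$, let $\varepsilon$ be its mass, and put $L=\ell_k(b)$. If $\varepsilon=1$, then $L=1$. Otherwise delete the atom. We have $W_\varepsilon\ge\chi^2\theta_\varepsilon^2$, by minimality if $\theta_\varepsilon>0$ and trivially if not. By (3),
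$$\chi^2-\varepsilon(L-1)^2\ge\chi^2(1-\varepsilon L)^2\ge\chi^2-2\varepsilon L\chi^2.$$
Thus $(L-1)^2\le2L\chi^2$, which gives $L\le2\chi^2+2$. Monotonicity of $\ell_k$ completes the proof. □

We use the following form of Feige's inequality. If $Z_1,\ldots,Z_r$ are independent and nonnegative with $EZ_j\le m$ for all $j$, then
$$\Pr\Big(\sum_jZ_j\le\sum_jEZ_j+m\Big)\ge e^{-1}.\tag{4}$$
Feige (2006) proved this with $1/13$ in place of $e^{-1}$. The stated constant is due to Fu et al. (2026) and Nie and Wei (2026). Using the older constant would alter some numerical constants below, but none of the asymptotic statements.

**Lemma 4 (Recombined cases).** *In a finite system with $\theta>0$, let $b_j$ be the largest atom of $\xi_j$. There is an index $k$ such that the event*
$$A=\Big\{b_k+\sum_{j\ne k}\xi_j>0\Big\}$$
*has probability at least $e^{-1}$ under $\overline{\mathbb Q}=\bigotimes_{j\ne k}\mathbb Q_j$. Its probability under the original law is $\theta\ell_k(b_k)$.*

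*Proof.* Put $m_j=b_j-E(\xi_j\mid S>0)$ and choose $k$ to maximize $m_j$. Under $\overline{\mathbb Q}$, the variables $Z_j=b_j-\xi_j$, $j\ne k$, are independent and nonnegative, with means $m_j\le m_k$. Moreover,
$$b_k+\sum_{j\ne k}\xi_j=E(S\mid S>0)+m_k+\sum_{j\ne k}(m_j-Z_j).$$
Since $E(S\mid S>0)>0$, the first claim follows from (4). The second is the definition of $h_k(b_k)$. □

**Theorem 1 (Logarithmic lower bound).** *For independent covariates and any outcome satisfying (2),*
$$\Big(1+\frac V{\theta^2}\Big)\exp\Big(\frac V{\theta^2}\Big)\ge\frac1{2e^2\theta}.\tag{5}$$
*In particular, $V\ge\theta^2\{\lambda-\log(1+\lambda)-3\}$.*

*Proof.* By Lemma 1, it suffices to prove $2e^2\theta(1+\chi^2)e^{\chi^2}\ge1$ for finite systems. The left side increases with both $\theta$ and $\chi$, so we may first apply Lemma 3 to all indices. Lemma 4 and the Cauchy–Schwarz inequality then give
$$e^{-2}\le\Big[E\Big\{I(A)\prod_{j\ne k}\ell_j(\xi_j)\Big\}\Big]^2\le\theta\ell_k(b_k)\prod_{j\ne k}\{1+\mathbb P_j(\ell_j-1)^2\}\le\theta(2\chi^2+2)e^{\chi^2}.$$
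This proves (5). The last assertion is trivial if $V/\theta^2>\lambda$. Otherwise it follows by taking logarithms, since $2+\log2<3$. □

*Remark 1.* Comparing a conditioned law with the product of its marginals is also the idea behind the entropic proof of the level-one inequality by Impagliazzo, Moore and Russell (2014). That inequality bounds $W$ from above for arbitrary subsets of the cube. Lemma 4 reverses the comparison for halfspaces, because recombining the marginals preserves the mean of $S$.

### 2.3. Arbitrary prevalence

Theorem 1 is uninformative for common outcomes. For those, we adapt the spectral argument that Latała and Oleszkiewicz (1994) used for Khintchine's inequality, replacing the absolute value by the check function. For atoms $x<y$ of $\xi_j$, define
$$D_j(x,y)=\frac1{y-x}\int_x^y\{h_j(z)-\theta\}\,\mathrm dz.$$

**Lemma 5.** *In every finite system with $0<\theta<1$, at least one of the numbers $D=D_j(x,y)$ satisfies*
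$$v+sD-D^2\le W/(2v).\tag{6}$$

Thus $W$ can be small only if some variable moves the risk close to zero or one. At a least favorable law, Lemma 2 limits how far any variable can move it. Together these observations yield the next theorem. The details are in Sections 5.2 and 5.3.

**Theorem 2 (Bounds at every prevalence).** *For independent covariates and any outcome satisfying (2),*
$$V\ge\max(2v^2/3,\ 16v^4).\tag{7}$$
*If $\theta\le1/2$, then also $V\ge\theta^2\log(1/\theta)/7$.*

When $G$ is the indicator of a half-line, the first term of (1) vanishes. Theorems 1 and 2 are then lower bounds on the variance of the Hájek projection of any halfspace under any product measure.

## 3. Applications

### 3.1. Linear logistic models

The leading term in Theorem 1 is sharp even within ordinary logistic regression. Our example is a decision list, in which the first nonzero covariate determines the outcome.

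**Proposition 1 (Attainable gain).** *For each $\theta\in(0,1/2]$, there are linear logistic models with independent, finitely supported covariates and prevalence exactly $\theta$ along which*
$$V\to\theta^2\Big(\log\frac1{2\theta}+\frac12\Big).\tag{8}$$

*Proof.* Fix $m\ge2$, put $p=m+m^2+1$, and define $a$ by $(1-a)^m=2\theta$. Take independent covariates as follows.

- The first $m$ equal $-1$ with probability $a$, and zero otherwise.
- The next $m^2$ equal $1$ and $-1$ with probability $1/(2m)$ each, and zero otherwise.
- The last is a fair sign.

Let $S=\sum_j2^{-j}X_j$ and $Y=I(S>0)$. The sign of $S$ is that of the first nonzero covariate, so $E(Y)=(1-a)^m/2=\theta$.

In the first block, $E(Y\mid X_j)$ equals $0$ or $\theta/(1-a)$. For $j=m+1+i$ with $0\le i\le m^2$, it equals $\theta+\theta(1-1/m)^iX_j$. Hence
$$\frac V{\theta^2}=m\{(2\theta)^{-1/m}-1\}+\frac1m\sum_{i=0}^{m^2-1}\Big(1-\frac1m\Big)^{2i}+\Big(1-\frac1m\Big)^{2m^2}.$$
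As $m\to\infty$, the three terms tend to $\log\{1/(2\theta)\}$, $1/2$ and $0$.

It remains to approximate each list by logistic models. Let $\mu_K=\operatorname{expit}(c_K+KS)$, with $c_K$ chosen so that $E\mu_K=\theta$. Equality of the means gives
$$E|\mu_K-Y|=2E\{(1-\mu_K)Y\}=2E\{\mu_K(1-Y)\}.$$
Since $|S|\ge2^{-p}$, this is at most $2\operatorname{expit}(-2^{-p}K)$, whichever sign $c_K$ has. Let $K\to\infty$ and use the $L_2$-continuity of (1) in $\mu$. □

Combining this with Theorems 1 and 2 answers the opening question.

**Corollary 1 (Largest relative efficiency).** *We have $2\le\mathcal R(1/2)\le4$. As $\theta\to0$,*
$$\mathcal R(\theta)=\frac1{\theta\log(1/\theta)}\left[1+O\left\{\frac{\log\log(1/\theta)}{\log(1/\theta)}\right\}\right].$$
*Both statements remain true if the supremum is restricted to linear logistic models.*

A natural benchmark is a threshold on the sum of many identically distributed normal terms. There $V$ tends to $\phi\{\Phi^{-1}(\theta)\}^2$, the classical value for threshold traits (Dempster and Lerner, 1950), where $\phi$ and $\Phi$ are the standard normal density and distribution function. This value is asymptotic to $2\theta^2\log(1/\theta)$. For rare outcomes, normal theory therefore gives only half of the largest relative efficiency. Table 1 shows some values.

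**Table 1.** *Efficiency relative to the sample proportion, to three significant figures.*

| $\theta$ | Normal benchmark | Lower bound on $\mathcal R(\theta)$, from (8) | Upper bound on $\mathcal R(\theta)$, from (5) and (7) |
|---|---|---|---|
| 0.5 | 1.57 | 2.00 | 4.00 |
| 0.3 | 1.74 | 2.31 | 6.75 |
| 0.1 | 2.92 | 4.27 | 16.7 |
| 0.01 | 13.9 | 22.4 | 86.3 |
| 0.001 | 88.1 | 149 | 349 |

### 3.2. Categorical covariates

Proposition 1 uses categories with small probabilities. Excluding them changes the leading constant. For $0<\alpha\le1/2$, define
$$c_\alpha=\frac{\alpha}{(1-\alpha)\log\{1/(1-\alpha)\}}.$$
This increases from $1$ to $1/\log2$ as $\alpha$ goes from $0$ to $1/2$.

**Proposition 2 (Optimal constant for categorical covariates).** *Suppose that the covariates are independent and categorical, that every category has probability at least $\alpha$, and that (2) holds. Then*
$$V\ge c_\alpha\theta^2\{\lambda-6\lambda^{1/2}-\log(11/\alpha)\}.\tag{9}$$
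*For every $p$, there is such a model with $\theta=(1-\alpha)^p$ and $V=c_\alpha\theta^2\lambda$.*

The proof, in Section 5.4, replaces the Cauchy–Schwarz step of Theorem 1 by a change of measure based on relative entropy.

**Example 1 (The Boolean cube).** Let $f$ be the indicator of a halfspace of $\{-1,1\}^p$ with uniform measure $\theta$, and let $W^1(f)=\sum_j[E\{f(X)X_j\}]^2$. Proposition 2 with $\alpha=1/2$ gives the left inequality in
$$\Big\{\frac1{\log2}-o(1)\Big\}\theta^2\log\frac1\theta\le W^1(f)\le2\theta^2\log\frac1\theta\qquad(\theta\to0),$$
uniformly in $p$ and $f$. The right one is the level-one inequality (see Keller and Klein, 2019, §1.1). Subcubes attain the constant $1/\log2$. They are therefore asymptotic minimizers of the degree-one weight among halfspaces of the same measure.

### 3.3. Symmetric unimodal covariates

At prevalence one half, a shape condition closes the gap in Corollary 1. We call a law symmetric unimodal if it is a mixture of uniform laws on intervals $[-a,a]$, $a\ge0$.

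**Proposition 3 (Exact limit under symmetry and unimodality).** *In (2), suppose that the $g_j(X_j)$ are independent and symmetric unimodal, and that $G$ is the distribution function of a continuous symmetric unimodal law. Then $\theta=1/2$ and $V\ge1/8$, so the relative efficiency is at most 2. This constant is optimal, even for the logistic link.*

The proof is in Section 5.5. The value $1/8$ is the Gotsman–Linial constant. It can be improved on the cube (De, Diakonikolas and Servedio, 2016), but not in this class.

**Example 2 (Quantiles).** Let $\tilde Y=\Lambda\{\sum_jg_j(X_j)+\xi_0\}$, where $\Lambda$ is continuous and strictly increasing and $\xi_0$ is independent of $X$. Suppose that $\tilde Y$ has a positive continuous density near its $\tau$-quantile $q$. The sample quantile has estimating function $I(\tilde Y\le q)-\tau$, and $I(\tilde Y>q)$ satisfies (2). The density at $q$ cancels from the ratio of variances. Knowing that the covariates are independent therefore improves on the sample quantile by a factor of at most $\mathcal R(\tau)$.

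For the median, this factor is at most 4. It is at most 2 when the $g_j(X_j)$ and a continuous $\xi_0$ are symmetric unimodal.

## 4. Discussions

Some restriction such as (2) is needed. For two independent fair signs and $Y=I(X_1X_2>0)$, we have $V=0$. Monotonicity in each covariate is not enough either. The tribes functions of Ben-Or and Linial (1985) are monotone and can be chosen with $\theta\to1/2$ and $V=O\{(\log p)^2/p\}$. Read in the other direction, Corollary 1 says that a relative efficiency above 4 at prevalence one half rules out an additive index under every monotone link.

The bounds concern estimators that are robust to the outcome regression. They do not apply to estimators that assume a parametric regression to be correct. Our extremal examples also have nearly deterministic outcomes, and the first term of (1) makes the gain smaller when prediction is weak.

We have not determined $\mathcal R(\theta)$ exactly at fixed $\theta$. We conjecture that the limit in (8) is the infimum of $V$ for every $\theta\le1/2$. This would give $\mathcal R(1/2)=2$ without shape conditions and remove the iterated logarithm from Theorem 1.

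## 5. Proofs and technical details

### 5.1. Proof of Lemma 1

Both $\theta$ and (1) are continuous in $\mu$ under $L_2$ convergence. Take increasing finite sets whose union contains the rationals and all discontinuities of $G$. Interpolate $G$ linearly on each set, extending it as a constant at both ends. The interpolants are continuous and nondecreasing, and converge pointwise to $G$. For continuous $G$, approximate each $g_j$ pointwise by functions with finitely many values. Dominated convergence proves the first claim.

Now let $t_1<\cdots<t_r$ be the values of the index. Since $G(t_i)$ is nondecreasing in $i$, there is a finitely supported $\xi_0$, independent of $X$, with $\Pr(-\xi_0<t_i)=G(t_i)$ for all $i$. Then $Y=I(S>0)$ has the required joint law with $X$, and $E(Y\mid X_j)=h_j(\xi_j)$ for $j\ge1$. Also,
$$h_0(\xi_0)-\theta=E\{Y-\mu(X)\mid\xi_0\}.$$
By Jensen's inequality, $\operatorname{var}\{h_0(\xi_0)\}\le E\{Y-\mu(X)\}^2$, which is the first term of (1). Thus $W\le V$. This last step does not require finite supports. □

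### 5.2. Proof of Lemma 5

Put $U=S(Y-\theta)$, $\gamma=EU=\operatorname{cov}(Y,S)$, $t=ES$ and $\sigma^2=\operatorname{var}(S)>0$. For an array $F_j(x,y)$ indexed by pairs of atoms, write
$$\langle F\rangle=\sum_j\sum_{x<y}\mathbb P_j\{x\}\mathbb P_j\{y\}(y-x)^2F_j(x,y),$$
so that $\langle1\rangle=\sigma^2$.

Let $w_k$ be the variance of the order-$k$ part of the Hoeffding decomposition of $U$. Then $\operatorname{var}(U)=\sum_{k\ge1}w_k$ and $\sum_jE\operatorname{var}(U\mid\xi_i,i\ne j)=\sum_{k\ge1}kw_k$ (Efron and Stein, 1981). Consequently,
$$2\operatorname{var}(U)\le w_1+\sum_jE\operatorname{var}(U\mid\xi_i,i\ne j).\tag{10}$$

When $\xi_j$ moves from $x$ to $y$, the variable $U$ changes by
$$\int_x^y\Big\{I\Big(z+\sum_{i\ne j}\xi_i>0\Big)-\theta\Big\}\,\mathrm dz.$$
The mean of this change is $(y-x)D_j(x,y)$. Hence $w_1=\langle D^2\rangle$ and $\operatorname{cov}(U,S)=\langle D\rangle$.

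Every indicator $B$ satisfies $(B-\theta)^2=v+s(B-\theta)$. By the Cauchy–Schwarz inequality, the mean square of the change is therefore at most $(y-x)^2\{v+sD_j(x,y)\}$. So the sum in (10) is at most $\langle v+sD\rangle$.

The same identity gives $EU^2=vES^2+sE(SU)$. Minimizing over $t$ and using $s^2+4v=1$, we obtain
$$\operatorname{var}(U)=\langle v+sD\rangle+vt^2+st\gamma-\gamma^2\ge\langle v+sD\rangle-\frac{\gamma^2}{4v}.$$
Substitution in (10) yields $\langle v+sD-D^2\rangle\le\gamma^2/(2v)$.

Finally, $S$ is additive, so its covariance with $Y$ equals its covariance with the Hájek projection of $Y$. Thus $\gamma^2\le\sigma^2W$. Dividing by $\sigma^2$ shows that a weighted average of $v+sD-D^2$ is at most $W/(2v)$, which proves (6). □

### 5.3. Proof of Theorem 2

By Lemma 1, it suffices for (7) to bound $W$ in finite systems. Fix $r\in\{2,4\}$ and finite sets containing the supports. Minimize $W/v^r$ over all product laws on these sets with $0<\theta<1$. The minimum is attained. Indeed, the set of all product laws is compact, $W$ and $\theta$ are continuous on it, and Theorem 1 applied to $Y$ and $1-Y$ shows that $W/v^r\to\infty$ as $v\to0$.

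Work at a minimizer and put $\rho=W/v$. Take an atom $b$ of any $\xi_k$, and let $d=h_k(b)-\theta$. As $\varepsilon\downarrow0$, Lemma 2 gives
$$W_\varepsilon\le W+\varepsilon(2W-d^2)+O(\varepsilon^2),\qquad v_\varepsilon=v-\varepsilon sd+O(\varepsilon^2).$$
Minimality requires $W_\varepsilon\ge W(v_\varepsilon/v)^r$, whence
$$d^2\le\rho(2v+rsd).\tag{11}$$
The solutions $d$ of (11) form an interval. Each $D_j(x,y)$ lies between $h_j(x)-\theta$ and $h_j(y)-\theta$, so it is also a solution. Take the value $D$ supplied by Lemma 5, for which $v+sD\le\rho/2+D^2$. Inserting this in (11) gives
$$(1-r\rho)D^2\le\rho\{r\rho/2-(r-2)v\}.\tag{12}$$

Let $r=2$, and suppose that $\rho<2v/3$. Then $\rho<1/6$, and (12) gives $D^2\le\rho^2/(1-2\rho)$. Since $s^2=1-4v<1-6\rho$,
$$|sD|\le\rho\Big(1-\frac{4\rho}{1-2\rho}\Big)^{1/2}\le\rho-\frac{2\rho^2}{1-2\rho}.$$
It follows that $v\le\rho/2+D^2+|sD|\le3\rho/2$, a contradiction. Hence the minimum of $W/v^2$ is at least $2/3$. In particular, $W>0$ in every system with $0<\theta<1$.

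Let $r=4$. Then (12) reads $(1-4\rho)D^2\le2\rho(\rho-v)$. If $\rho<v\le1/4$, the left side is nonnegative and the right side is negative. Thus $\rho\ge v$ at the minimizer, and the minimum of $W/v^4$ is at least $1/v^2\ge16$. This proves (7).

For the last assertion, suppose that $\theta\le1/2$ and $V/\theta^2<\lambda/7$. By (5),
$$6\lambda/7<2+\log(2+2\lambda/7).$$
The left side minus the right side is increasing, and it is positive at $\lambda=3.7$. Hence $\log2\le\lambda<3.7$. On the other hand, (7) gives $V/\theta^2\ge\frac23(1-e^{-\lambda})^2$. This function is concave on $[\log2,3.7]$ and exceeds $\lambda/7$ at both endpoints, hence throughout. This is a contradiction. □

### 5.4. Proof of Proposition 2

We first show that if $\mathbb P$ is a discrete law whose atoms all have mass at least $\alpha$, then every density $\ell$ with respect to $\mathbb P$ satisfies
$$\mathbb P(\ell\log\ell)\le c_\alpha^{-1}\mathbb P(\ell-1)^2.\tag{13}$$
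Put $w=\ell-1$, $z=\mathbb Pw^2$ and $\beta=\alpha/(1-\alpha)\le1$, so that $c_\alpha=\beta/\log(1+\beta)$. The case $z=0$ is trivial. If $z\ge\beta$, Jensen's inequality gives $\mathbb P(\ell\log\ell)\le\log(1+z)\le z/c_\alpha$.

Otherwise write $z=u^2\beta$ with $0<u<1$. If $w=-b<0$ on an atom of mass $\pi$, then $\mathbb Pw=0$ implies $z\ge b^2\pi/(1-\pi)\ge b^2\beta$. Hence $w\ge-u$.

We now use quadratic interpolation, as in the proof of Bennett's (1962) inequality. The function $\varphi(w)=(1+w)\log(1+w)-w$ has a negative third derivative. On $[-u,\infty)$ it therefore lies below the quadratic that meets it at $-u$ and is tangent to it at $u\beta$. The law with masses $\alpha$ and $1-\alpha$ at these two points has the same first two moments as $w$. Thus
$$\mathbb P(\ell\log\ell)=\mathbb P\varphi(w)\le\alpha\varphi(-u)+(1-\alpha)\varphi(u\beta)=\alpha\sum_{i\ge2}\frac{1+(-1)^i\beta^{i-1}}{i(i-1)}u^i.$$
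All coefficients are nonnegative, and the last expression equals $\log(1+\beta)$ at $u=1$. It is therefore at most $u^2\log(1+\beta)=z/c_\alpha$. This proves (13).

Next form the finite system of Lemma 1, for which no approximation is needed, and apply Lemma 3 with $J=\{0\}$. For $j\ge1$, the atoms of $\xi_j$ still have mass at least $\alpha$, so $\ell_j(\xi_j)\le1/\alpha$. Hence the event $A$ of Lemma 4 has original probability at most $\theta(2\chi^2+2)/\alpha$.

Under $\overline{\mathbb Q}$, the variable $Z=\sum_{j\ne k}\log\ell_j(\xi_j)$ has mean at most
$$K=\chi^2/c_\alpha+\log(1+\chi^2).$$
Here we use (13) for $j\ge1$ and Jensen's inequality for $j=0$. Its variance is at most $\chi^2$, because $\ell\log^2\ell\le(\ell-1)^2$. By Chebyshev's inequality and Lemma 4, the event $A\cap\{Z\le K+(2e)^{1/2}\chi\}$ has $\overline{\mathbb Q}$-probability at least $1/(2e)$. Changing measure gives
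$$\theta(2\chi^2+2)/\alpha\ge\overline{\mathbb Q}\{I(A)e^{-Z}\}\ge(2e)^{-1}\exp\{-K-(2e)^{1/2}\chi\}.$$
Since $\log(1+\chi^2)\le\chi$, we conclude that
$$\lambda\le\chi^2/c_\alpha+\{2+(2e)^{1/2}\}\chi+\log(4e/\alpha).$$

Trimming did not decrease $\lambda$ or increase $\chi$. The inequality therefore holds for the original model, with $V/\theta^2$ in place of $\chi^2$. If $V/\theta^2>c_\alpha\lambda$, then (9) is trivial. Otherwise it follows from $\{2+(2e)^{1/2}\}c_\alpha^{1/2}<6$ and $4e<11$.

For the second claim, let $Y=\prod_jX_j$ with independent Bernoulli$(1-\alpha)$ covariates. This is a threshold on their sum, and $V=p\theta^2\alpha/(1-\alpha)=c_\alpha\theta^2\lambda$. □

### 5.5. Proof of Proposition 3

Let $\xi_0$ have distribution function $G$, independently of $X$. Put $\xi_j=g_j(X_j)$, $S=\sum_{j=0}^p\xi_j$ and $Y=I(S>0)$. The law of $S$ is continuous and symmetric, so $\theta=1/2$. By Section 5.1, it suffices to show $W\ge1/8$.

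We use two standard facts (Dharmadhikari and Joag-Dev, 1988). Sums of independent symmetric unimodal variables are symmetric unimodal. Also, such a law gives the centered interval at least as much mass as any other interval of the same length. For $x\ge0$, define
$$H(x)=\Pr(|S|\le x),\qquad H_j(x)=\Pr(|S-\xi_j|\le x).$$
The first fact shows that $H$ is concave, with $H(0)=0$. The second shows that $H_j\ge H$.

Write $\xi_j=\epsilon_ja_j$, where $a_j=|\xi_j|$ and the $\epsilon_j$ are independent fair signs, independent of $a=(a_0,\ldots,a_p)$. Let $f=2Y-1$. On $\{a_j>0\}$, we have $E(f\mid\xi_j)=\epsilon_jH_j(a_j)$. Therefore
$$4W\ge\sum_jE\{H_j(a_j)H(a_j)\}=E\sum_jd_jH(a_j),\qquad d_j=E(f\epsilon_j\mid a).$$
Monotonicity of $f$ gives $d_j\ge0$. Put $M=E(|S|\mid a)=\sum_jd_ja_j$. Then $M\ge E(S\epsilon_j\mid a)=a_j$ for every $j$, and $M>0$ almost surely. Concavity gives $H(a_j)\ge a_jH(M)/M$. With Jensen's inequality, this yields
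$$\sum_jd_jH(a_j)\ge H(M)\ge E\{H(|S|)\mid a\}.$$
Since $H(|S|)$ is uniform on $(0,1)$, it follows that $4W\ge1/2$.

For optimality, take the list in Proposition 1 with $\theta=1/2$, whose first block is identically zero. Multiply each covariate by an independent uniform variable on $(0,1)$. The resulting $X_j$ are symmetric unimodal. As $\delta\downarrow0$, the indicator $I(\sum_j\delta^jX_j>0)$ converges almost surely to the outcome of the list. For fixed $\delta$, it is the almost sure limit of $\operatorname{expit}(K\sum_j\delta^jX_j)$ as $K\to\infty$. Letting $K\to\infty$, then $\delta\downarrow0$, and then $m\to\infty$ gives $V\to1/8$. □
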